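# DEEP NETWORKS WITH CIRCULANT MATRICES LEARN WHAT DENSE NETWORKS LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks built from a few diagonal and circulant matrices per layer can come close to dense networks in accuracy. Factorization theorems do not explain this, because a generic dense layer of width $n$ needs order $n$ factors. In this paper, we compare what the two kinds of networks *learn*. We replace every block matrix of a residual network of depth $L$ by one circulant matrix between two random sign matrices, and we keep the initialization variance and the learning rate. For smooth activations and any fixed number of gradient steps, we prove that the predictions and feature statistics of the two networks differ by $O(1/L)$ as $n\to\infty$. The result holds in the feature-learning regime, and its constant does not depend on the input dimension or on the number of examples. Likewise, $k$ circulant matrices per layer reproduce the training of a multilayer perceptron up to $O(1/k)$. Both rates are attained.

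## 1 INTRODUCTION

A dense layer of width $n$ stores $n^2$ weights. A circulant layer stores $n$ weights and is applied in time $O(n\log n)$. Cheng et al. (2015) combined a trained circulant matrix with fixed random signs and lost little accuracy. Moczulski et al. (2015) obtained similar results with short cascades of related layers.

The usual justification comes from linear algebra. Every matrix is a limit of products of $2n-1$ diagonal and circulant matrices (Huhtanen & Perämäki, 2015). The paper that prompted this work (Anonymous, 2018) lowers this number to $4r+1$ for a matrix whose rank $r$ divides $n$. Its stated aim is to explain why few factors suffice in practice.

Two obstacles remain. A randomly initialized dense layer has full rank, and even its learned update can have rank equal to the number of examples seen. Moreover, the existence of good factors does not imply that gradient descent finds them.

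In this paper, we avoid both obstacles by comparing training trajectories. The weight matrices of the two networks need not be close. Nevertheless, a wide residual network with **one circulant matrix per layer** learns the same function as the dense network of the same width and depth $L$, up to an error $O(1/L)$. Its blocks have $n$ times fewer trained parameters, and the depth needed for a given accuracy grows neither with the width nor with the batch size.

We also solve a small problem exactly, which shows that the rate $1/L$ cannot be improved.

## 2 RELATED WORK

Most theory of structured layers concerns representation. Besides the results above, Zhao et al. (2017) prove universal approximation for layers of low displacement rank, and Dao et al. (2020) represent arithmetic circuits by butterfly products. Araujo et al. (2019) develop the rank bound and analyze diagonal-circulant networks at initialization. Sindhwani et al. (2015) use sums of structured matrices as layers. Qiu et al. (2024) and Potapczynski et al. (2024) derive learning-rate scalings for structured layers and find experimentally that several of them compete with dense layers. To our knowledge, no previous theorem shows that training layers with $O(n)$ parameters reproduces dense feature learning.

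For dense networks, the infinite-width feature-learning limit is due to Yang & Hu (2021). Golikov & Yang (2022) extend it to non-Gaussian matrices with independent entries. The residual scaling $L^{-1/2}$ that we use is studied by Yang et al. (2023) and Bordelon et al. (2023).

The closest result in spirit is due to Chizat (2025), who shows that depth averages out the randomness of small residual blocks; see also Chaintron et al. (2026). For blocks with $M$ hidden units in dimension $n$, under a different scaling, the error bound is $O(1/L+\sqrt{n/(ML)})$. This is small only when the network has many more than $n^2$ parameters. Our result concerns $Ln$ parameters with $n\gg L$.

That circular correlation stores an association up to a crosstalk noise is the principle of holographic memories (Plate, 1995). Our width limit adapts three methods from message passing:

- conditioning on past matrix-vector products (Bolthausen, 2014; Rangan et al., 2019);
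- polynomial approximation (Bayati et al., 2015);
- comparison of randomly signed flat matrices with Haar matrices (Dudeja et al., 2023; Wang et al., 2024).

We prove the versions we need, since training multiplies unbounded vectors in the Fourier domain. The main work is then a comparison that is uniform in the depth and in the data.

## 3 TRAINING COMPACT DEEP NEURAL NETWORKS WITH CIRCULANT MATRICES

### 3.1 Preliminaries on circulant matrices

For $\theta\in\mathbb R^n$, let $\mathrm{circ}(\theta)$ have entries $\theta_{j-k}$, with indices modulo $n$. Let $F_{\omega j}=n^{-1/2}e^{-2\pi\mathrm i\omega j/n}$. Then
$$\mathrm{circ}(\theta)=F^*\mathrm{diag}(\lambda)F,\qquad \lambda=\sqrt n\,F\theta .$$
Products and functions of vectors are taken entrywise, and $\operatorname{avg}y$ is the mean of the entries of $y$. A function is *regular* if it is smooth and it and all its derivatives grow at most polynomially.

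Let $W=D\,\mathrm{circ}(\theta)D'$, where $D,D'$ are diagonal sign matrices. For real vectors $g,u$, adding $\nabla_\theta(g^\top Wu/n)$ to $\theta$ has the effect
$$\lambda\ \longmapsto\ \lambda+(FDg)\,\overline{(FD'u)}. \tag{1}$$
The corresponding step on a dense matrix adds $gu^\top/n$.

### 3.2 Theoretical properties of trained diagonal-circulant networks

We ask whether these two update rules lead to the same function. One definition covers both architectures of interest.

**Definition 1 (Block networks).** Let $h=L^{-1/2}$. Fix real coefficients $\kappa_{lm}$ for $0\le m<l\le L+1$, and activations $\phi_1,\dots,\phi_{L+1}$. A network of width $n$ with $L$ blocks maps $\xi\in\mathbb R^d$ to $f(\xi)$ by
$$x^l=\kappa_{l0}U\xi+h\sum_{m=1}^{l-1}\kappa_{lm}W^mu^m,\qquad u^l=\phi_l(x^l),\qquad f(\xi)=\frac{v^\top u^{L+1}}{n}.$$
The entries of $U\in\mathbb R^{n\times d}$ and $v\in\mathbb R^n$ are initialized as $N(0,1)$.

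**Definition 2 (Dense and diagonal-circulant blocks).** The parameters of a *dense* block are the entries of $W^l$. A *diagonal-circulant* (DC) block is $W^l=D^l\mathrm{circ}(\theta^l)D'^l$, with uniform random signs that stay fixed; its parameters are the entries of $\theta^l$. In both cases the parameters are initialized as $N(0,\sigma^2/n)$, with $\sigma\ge0$. All initial random variables are independent.

Both networks take $T$ gradient steps on the same batches $I_0,\dots,I_{T-1}$ and are then evaluated on a test batch $I_T$. The batches are disjoint finite index sets, independent of $n$. A data point may occur under several indices, so full-batch training is included.

An example $\alpha\in I_t$ has an input $\xi_\alpha$, a loss $\ell_\alpha$ and a weight $w_\alpha=1/|I_t|$. We write $f_\alpha,x^l_\alpha,u^l_\alpha$ for the values on $\xi_\alpha$ after $t$ steps. Step $t$ descends the gradient of $\sum_{\alpha\in I_t}w_\alpha\ell_\alpha(f_\alpha)$, with rate $\eta$ for block parameters and $n\eta$ for $U$ and $v$. For dense blocks this is the usual maximal-update scaling, in which features move by order one.

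**Assumptions.**

- $|\kappa_{lm}|\le\bar\kappa$ and $\|\xi_\alpha\|\le1$.
- The activations come from a fixed finite set of smooth functions whose derivatives of each order $\ge1$ are bounded. Examples are the identity, tanh, softplus and GELU.
- The losses are smooth, with $|\ell_\alpha'(0)|\le1$, $|\ell''_\alpha|\le1$ and bounded higher derivatives.

Except in Section 6.1, constants depend only on $T,\eta,\sigma,\bar\kappa$, the set of activations, and any indicated subscripts.

**Theorem 1.** *As $n\to\infty$, each output $f_\alpha$ converges in probability to a constant, denoted $f_\alpha^{\rm dense}$ or $f_\alpha^{\rm DC}$. For every $L$, every $d$ and all batches,*
$$|f^{\rm DC}_\alpha-f^{\rm dense}_\alpha|\le \frac CL .$$
*For every regular $\psi:\mathbb R^q\to\mathbb R$, the feature statistics $\operatorname{avg}\psi(x^{l_1}_{\alpha_1},\dots,x^{l_q}_{\alpha_q})$ also converge in probability, and their two limits differ by at most $C_\psi/L$.*

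The second statement includes the feature kernels $\operatorname{avg}(u^l_\alpha u^l_\beta)$ at all layers and all pairs of training times.

**Corollary 1 (Residual networks).** *In the network $x^{l+1}=x^l+L^{-1/2}W^l\phi(x^l)$, replacing each dense matrix by one DC block changes the limiting predictions and feature statistics by $O(1/L)$ throughout the $T$ steps.*

*Proof.* Take $\kappa_{lm}=1$. □

**Corollary 2 (Multilayer perceptrons).** *Consider a perceptron with a fixed number $p$ of hidden $n\times n$ matrices, initialized as $N(0,\sigma^2/n)$ and trained with rate $\eta$. Replacing each of them by $k^{-1/2}$ times a sum of $k$ DC blocks changes the limiting predictions and feature statistics by $O_p(1/k)$.*

*Proof.* Split $L=pk$ blocks into $p$ consecutive groups of size $k$, and let $L+1$ form a last group. Put $\kappa_{l0}=1$ in the first group. Put $\kappa_{lm}=\sqrt p$ when the group of $m$ immediately precedes that of $l$, and set the other coefficients to zero. With dense blocks, $k^{-1/2}\sum_mW^m$ has independent $N(0,\sigma^2/n)$ entries and itself follows gradient descent with rate $\eta$. Apply Theorem 1. □

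The intuition is as follows. Applied to a new vector, update (1) gives the dense response plus a crosstalk of the same size. Each is $O(1/L)$ per block. The responses add up to order one, while the crosstalk terms add up in variance, to $O(1/L)$. The difficulty is that training reuses the same signs at every step, so the crosstalk becomes correlated with the features. The next section accounts for these correlations exactly.

### 3.3 Equations of the infinite-width limit

Put $c_\alpha=-\eta w_\alpha\ell'_\alpha(f_\alpha)$, and write $\beta<\alpha$ when $\beta$ is in an earlier batch. Let $g^l_\alpha$ be $n$ times the gradient of $f_\alpha$ with respect to $hW^lu^l_\alpha$, or with respect to $U\xi_\alpha$ when $l=0$.

A *query* $i=(\alpha,\pm)$ is a forward or backward use of a block. For $\alpha\in I_t$:

| Query $i$ | Pass | Input $y^l_i$ | Output $o^l_i$ |
|---|---|---|---|
| $(\alpha,+)$ | $2t$ | $u^l_\alpha$ | $W^l_ty^l_i$ |
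| $(\alpha,-)$ | $2t+1$ | $g^l_\alpha$ | $(W^l_t)^\top y^l_i$ |

We write $j\prec i$ if $j$ has the opposite direction and an earlier pass. The query $j^*$ is $j$ with its direction reversed. If $i$ and $j$ concern examples $\alpha$ and $\beta$, we set
$$c_{ij}=c_\beta\mathbf 1_{\beta<\alpha},\qquad \mu_{ij}=\begin{cases}1&\beta=\alpha,\\ w_\beta&\beta\neq\alpha.\end{cases}$$
Note that $\sum_j\mu_{ij}\le C$.

**The neuron system.** Given deterministic parameters $\Theta=(c,K,R)$, take independent $U\sim N(0,I_d)$, $v\sim N(0,1)$ and $Z^l\sim N(0,K^l)$. The coordinates of $Z^l$ are indexed by queries, and $K^l_{ik}=0$ for opposite directions. Define scalar random variables by
$$\begin{aligned}
o_i^l&=Z_i^l+h\sum_{j\prec i}R^l_{ij}y^l_j,\\
x_\alpha^l&=\kappa_{l0}\Big(U\cdot\xi_\alpha+\sum_{\beta<\alpha}c_\beta(\xi_\beta\cdot\xi_\alpha)g^0_\beta\Big)+h\sum_{m=1}^{l-1}\kappa_{lm}o^m_{(\alpha,+)},\\
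g^l_\alpha&=\kappa_{L+1,l}\,\phi'_{L+1}(x^{L+1}_\alpha)\,v_\alpha+h\sum_{m=l+1}^{L}\kappa_{ml}\,\phi_m'(x^m_\alpha)\,o^m_{(\alpha,-)},
\end{aligned}\tag{2}$$
with $u^l_\alpha=\phi_l(x^l_\alpha)$ and $v_\alpha=v+\sum_{\beta<\alpha}c_\beta u^{L+1}_\beta$. These formulas define functions of the $Z^l_i$, which we may differentiate even when $K^l$ is singular. For $i,k$ of equal direction and $j\prec i$, put
$$f_\alpha=\mathbb E[v_\alpha u_\alpha^{L+1}],\qquad G^l_{ik}=\mathbb E[y^l_iy^l_k],\qquad A^l_{ij}=h^{-1}\,\mathbb E\frac{\partial y^l_i}{\partial Z^l_j}.$$
We close the system with $c_\alpha=-\eta w_\alpha\ell_\alpha'(f_\alpha)$ and one of the following two rules. The block index is omitted.

**Dense rule.**
$$K_{ik}=\sigma^2G_{ik},\qquad R_{ij}=\sigma^2A_{ij}+c_{ij}G_{ij^*}. \tag{3}$$

**Circulant rule.** Let $\lambda_0$, $(a_{(\alpha,+)})_\alpha$ and $(a_{(\alpha,-)})_\alpha$ be independent circular complex Gaussian families. Take $\mathbb E|\lambda_0|^2=\sigma^2$ and, for equal directions,
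$$\mathbb E[a_i\bar a_k]=G_{ik}-h^2\sum_{j\prec i,\ j'\prec k}A_{ij}K_{jj'}A_{kj'}. \tag{4}$$
Let $\lambda_{0,i}$ be $\lambda_0$ for forward queries and $\bar\lambda_0$ for backward queries. Define
$$\begin{aligned}
\hat y_i&=a_i+h\sum_{j\prec i}A_{ij}\hat z_j,\\
\lambda_i&=\lambda_{0,i}+h\sum_{j\prec i}c_{ij}\,\hat y_j\overline{\hat y_{j^*}},\\
\hat z_i&=\lambda_i\hat y_i-h\sum_{j\prec i}R_{ij}\hat y_j .
\end{aligned}\tag{5}$$
Treating $a_j$ and $\bar a_j$ as separate variables, set
$$R_{ij}=h^{-1}\,\mathbb E\frac{\partial(\lambda_i\hat y_i)}{\partial a_j},\qquad K_{ik}=\mathbb E[\hat z_i\overline{\hat z_k}]. \tag{6}$$

Each rule determines $\Theta$ recursively, in the order in which the network computes.

**Proposition 2.** *As $n\to\infty$, the outputs and feature statistics converge in probability to the corresponding expectations in (2). Dense blocks give rule (3), and DC blocks give rule (4)–(6).*

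**Proposition 3.** *Both solutions satisfy $|c_\alpha|\le Cw_\alpha$, $\ K^l_{ii}+G^l_{ii}\le C$ and $|R^l_{ij}|+|A^l_{ij}|\le C\mu_{ij}$.*

**Proposition 4.** *The circulant solution satisfies, in every block,*
$$|K_{ik}-\sigma^2G_{ik}|\le Ch^2,\qquad |R_{ij}-\sigma^2A_{ij}-c_{ij}G_{ij^*}|\le Ch^2\mu_{ij}.$$

It remains to show that these errors are not amplified across the $L$ blocks. We do this, and prove the three propositions, in Section 6.

## 4 EXACT EVALUATION ON A SOLVABLE PROBLEM

**Setup.** Take $d=1$, $\sigma=0$ and $\eta=T=1$. Use the single input $\xi=1$ for training and testing, with loss $(f-1)^2/2$. Let $\phi_l$ be the identity for $l\le L$, and let $\phi_{L+1}=\sin$.

**Proposition 5.** *For the residual network, the test outputs satisfy $f^{\rm dense}-f^{\rm DC}\ge 1/(40L)$. For the perceptron of Corollary 2 with $p=1$,*
$$f^{\rm dense}=e^{-1/2},\qquad f^{\rm DC}=e^{-1/2-1/(2k)}.$$

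*Proof.* In passes 0 and 1, $K$, $R$ and $\hat z$ vanish. The initial output is $0$, so $c=1$. Every block has forward input $U$ and backward input $g$, where $g=v\cos U$ for the residual network and $g=v$ for the perceptron.

In the test pass, both rules give $R^l=\mathbb E[Ux^l]$. The dense rule gives $K^l=0$. For the circulant rule, call $a,b,a'$ the Gaussian variables of passes $0,1,2$. Then $\hat z=hb(\bar aa'-\mathbb E[\bar aa'])$, and Wick's formula gives $K^l=h^2\,\mathbb E[g^2]\,\mathbb E[(x^l)^2]$. Put $\nu=h^2\sum_lK^l$, and let $N$ be an independent standard Gaussian.

For the perceptron, $x^l=U$ for $l\le k$, and $x^{k+1}=v+\sqrt\nu N$, with $\nu=0$ or $\nu=1/k$. Hence $f=\mathbb E[v\sin(v+\sqrt\nu N)]=e^{-(1+\nu)/2}$.

For the residual network, induction gives $R^l=1$ and
$$x^l=U+\Big(1+\frac{l-1}L\Big)g+h\sum_{m<l}Z^m .$$
Therefore
$$f=\mathbb E\big[(v+\sin U)\sin(U+2v\cos U+\sqrt\nu N)\big]=e^{-\nu/2}\,\mathbb E\big[(1+\cos^2U)e^{-2\cos^2U}\big].$$
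In the DC case $\nu\ge1/(2L)$, because $\mathbb E[g^2]\ge1/2$ and $\mathbb E[(x^l)^2]\ge1$. The gap is thus at least $e^{-2}(1-e^{-1/(4L)})\ge1/(40L)$. □

Both rates are therefore optimal under our assumptions. The case $k=1$ shows that one circulant block does not behave like one dense block. The equivalence comes from using many blocks.

## 5 CONCLUSIONS

We have shown that gradient descent on wide diagonal-circulant networks reproduces dense feature learning, with an error inversely proportional to the number of blocks. In a residual network the existing layers supply these blocks, so one circulant matrix per layer is enough.

The theorem takes the width to infinity first, and its constant depends on the number of steps. It requires smooth activations, and either skip connections or parallel blocks. It does not cover ReLU itself, plain products of factors, or training times that grow with the width.

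## 6 SUPPLEMENTAL MATERIAL: TECHNICAL LEMMAS AND PROOFS

### 6.1 The limit of infinite width

In this subsection the architecture and the data are fixed, and constants may depend on them. For a random vector, $\|y\|_p=(\mathbb E\operatorname{avg}|y|^p)^{1/p}$. We write the initial parameters as $\theta^l=\sigma n^{-1/2}\gamma^l$, with $\gamma^l$ standard Gaussian.

**Lemma 1.** *Every vector $y$ computed during DC training, on either side of the Fourier transform, satisfies $\sup_n\|y\|_p<\infty$ for all $p$. The outputs $f_\alpha$ also have bounded moments.*

*Proof.* Training is a finite list of vectors $z_1,z_2,\dots$. The list starts with the sign vectors and the standard Gaussian vectors. Each later vector has the form $z_m=M_m\psi_m(z_1,\dots,z_{m-1})$, where $\psi_m$ is regular and $M_m\in\{F,F^*,\mathbf 1\mathbf 1^\top/n\}$. These later vectors are $f_\alpha\mathbf 1$ and
$$F\gamma,\quad FD'u,\quad FDg,\quad F^*(\lambda\, FD'u),\quad F^*(\bar\lambda\, FDg). \tag{7}$$
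All other vectors are regular functions of the $z_m$, so it suffices to bound the $z_m$.

*Clipping.* Fix a smooth, odd, 1-Lipschitz function $\chi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Let $\chi_B(x)=B\chi(x/B)$ act on real and imaginary parts. For an integer $\tau\ge2$, start from the same initial vectors and define
$$z^\tau_m=M_m\psi_m(\tilde z^\tau_1,\dots,\tilde z^\tau_{m-1}),\qquad \tilde z^\tau_m=\chi_{\tau^{e_m}}(z^\tau_m).$$
We claim that, once $e_1,\dots,e_{m-1}$ are fixed, there is $b_m\ge0$ such that every entry of $z_m^\tau$ satisfies
$$\mathbb P(|z^\tau_{m,k}|>t\tau^{b_m})\le Ce^{-t^2}\quad\text{for all }n,\tau\text{ and }t>0. \tag{8}$$
We then choose $e_m=b_m+1$. The claim is immediate for initial vectors and for averages. Consider a vector of type (7).

Its mean is zero. Indeed, the maps $(D,\gamma)\mapsto(-D,-\gamma)$ and $(D',\gamma)\mapsto(-D',-\gamma)$ in one block preserve the law and leave all $x$ and $g$ unchanged. Each vector in (7) changes sign under one of them. This remains true after clipping, because $\chi$ is odd.

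The clipped entrywise maps have first and second derivatives bounded by $\tau^C$. Hence $z^\tau_m$ is $\tau^C$-Lipschitz in the Gaussian variables.

For the signs, let $\nabla z$ be the matrix whose $j$-th column is the change in $z$ when the $j$-th sign is flipped. It has operator norm at most 2 for initial vectors, and $M_m$ does not increase this norm. For a clipped entrywise map $\psi$ of real arguments $z_a$, Taylor's formula gives
$$\nabla\psi(z)=\sum_a\mathrm{diag}(\partial_a\psi)\nabla z_a+E,\qquad |E_{kj}|\le\tau^C\sum_a|(\nabla z_a)_{kj}|^2 .$$
Every absolute row sum and column sum of $E$ is at most $\tau^C\sum_a\|\nabla z_a\|_{\rm op}^2$. By Schur's test, so is $\|E\|_{\rm op}$. Induction gives $\|\nabla z^\tau_m\|_{\rm op}\le\tau^C$, which bounds the Euclidean norm of each row.

A function on the discrete cube whose vector of flip differences always has norm at most $B$ is sub-Gaussian about its mean, with scale $O(B)$. The same holds for a $B$-Lipschitz function of a standard Gaussian vector (Boucheron et al., 2013, Chapter 5). Apply the first fact conditionally on the Gaussian variables, and the second to the conditional mean. This proves (8).

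*Removing the clipping.* By (8), $\|z^\tau_m-\tilde z^\tau_m\|_2\le\tau^Ce^{-\tau^2/4}$. Each $\psi_m$ is $\tau^C$-Lipschitz on the clipped range, so induction on $m$ gives
$$\|z^{\tau+1}_m-z^\tau_m\|_2\le\tau^Ce^{-\tau^2/4}.$$
Also $\|z_m^\tau\|_p\le C_p\tau^C$ by (8). The inequality $\|y\|_p^p\le\|y\|_2\|y\|_{2p-2}^{p-1}$, for $p\ge2$, shows that $\sum_\tau\|z^{\tau+1}_m-z^\tau_m\|_p$ is bounded uniformly in $n$. For each $n$ and each realization, $z^\tau_m=z_m$ for large $\tau$. The lemma follows. □

Put $O_{(l,+)}=FD'^l$ and $O_{(l,-)}=FD^l$. We multiply each $O_e$ on the left by an independent diagonal matrix of uniform phases $\rho_e$, subject to $\rho_e(-\omega)=\overline{\rho_e(\omega)}$. The phases are signs when $2\omega=0$. At the same time we multiply $\lambda^l$ by $\rho_{(l,-)}\bar\rho_{(l,+)}$. By (1), the network and its training are unchanged. The new initial spectrum is $\sigma\lambda^l_\circ$, where $\lambda_\circ^l$ has the law of $F\gamma^l$ and is independent of all the $O_e$.

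We call these matrices the *Fourier ensemble*. In the *Haar ensemble*, the $O_e$ are instead $F$ times independent Haar orthogonal matrices.

A *polynomial vector* is obtained from $v$, the columns of $U$ and the $\lambda^l_\circ$ by finitely many applications of the $O_e$, the $O_e^*$ and entrywise polynomials with real coefficients. Vectors on the neuron side are real. On the frequency side, a polynomial involves vectors of one block and their conjugates, and only that block's $O_e^*$ may be applied to it.

**Lemma 2.** *For a polynomial vector $y$ and an integer $q\ge1$, the moment $\mathbb E(\operatorname{avg}y)^q$ has a finite limit, which is the same in both ensembles.*

*Proof.* In both ensembles we may write $O_e=\mathrm{diag}(\rho_e)V_e\,\mathrm{diag}(s_e)$ in law, with independent phases and signs. Here $V_e$ is unitary and $V_e[-\omega,j]=\overline{V_e[\omega,j]}$. Let $\Lambda=\sqrt n\max|V_e[\omega,j]|$. In the Fourier ensemble $\Lambda=1$. In the Haar ensemble all moments of $\Lambda$ are $n^{o(1)}$, because each rescaled entry has bounded moments. We condition on the $V_e$.

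Unrolling $y$ expresses $(\operatorname{avg}y)^q$ as $n^{-q}$ times a fixed linear combination of sums over labelings of forests with $q$ trees. Vertices carry neuron labels $j$ or frequency labels $\omega$. An edge of type $e$ and sign $\epsilon=\pm1$ contributes $O_e[\epsilon\omega,j]$. Vertices contribute monomials in the initial Gaussian variables.

Group the labelings according to which relations $j=j'$, $\omega=\pm\omega'$ (within a block) and $2\omega=0$ hold. Merge vertices accordingly, reversing edge signs when $\omega'=-\omega$. Call a frequency vertex *restricted* if its label must satisfy $2\omega=0$. The expectation over signs, phases and Gaussian variables depends only on this pattern. It vanishes unless, for each type $e$:

- every neuron vertex meets an even number of edges of type $e$;
- every unrestricted frequency vertex meets equally many positive and negative edges of type $e$.

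Imposing further relations preserves both properties. By inclusion–exclusion, we obtain a fixed linear combination of sums $\sum\prod V_e[\epsilon\omega,j]$, without distinctness constraints. Each is indexed by a graph with these two properties and at most $q$ components.

An unrestricted vertex of degree two can be summed out, using
$$\sum_\omega V_e[\omega,j]V_e[-\omega,j']=\mathbf 1_{j=j'},\qquad \sum_jV_e[\epsilon\omega,j]V_e[\epsilon'\omega',j]=\mathbf 1_{\epsilon\omega+\epsilon'\omega'=0}.$$
This deletes the vertex and merges its neighbors. If the neighbors already coincide, it either imposes nothing or makes that neighbor restricted. Both properties and the number of components are preserved. Repeat until no such vertex remains. This procedure depends only on the graph.

An isolated unrestricted vertex contributes $n$. In any other component, the $N$ unrestricted vertices have degree at least four, so there are $E\ge2N$ edges. Such a component contributes at most $Cn^{N-E/2}\Lambda^E\le C\Lambda^E$. After division by $n^q$, each graph therefore contributes either exactly $1$ or $O(\Lambda^C/n)$. Taking expectations finishes the proof. □

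**Lemma 3.** *There are real Hilbert spaces $H$ and $\hat H_l$ of random variables, and isometric bijections $\mathbf O_e:H\to\hat H_l$ for $e=(l,\pm)$. There is also a linear notion of convergence $y\rightsquigarrow Y$ for vectors in the Fourier ensemble, unaffected by errors that vanish in $\|\cdot\|_2$. They have the following properties.*

1. *If $y\rightsquigarrow Y$, then $\operatorname{avg}y\to\mathbb EY$ in probability. Convergence is preserved by applying $O_e$ and $\mathbf O_e$, or their adjoints.*
2. *If $y_a\rightsquigarrow Y_a$ and the $y_a$ are bounded in every $\|\cdot\|_p$, then $\psi(y_1,\dots,y_q)\rightsquigarrow\psi(Y_1,\dots,Y_q)$. Here $\psi$ is regular on the neuron side, and is a real polynomial in its arguments and their conjugates on the frequency side.*
3. *There are orthogonal decompositions $H=\mathcal G_e\oplus\mathbf O_e^*\hat{\mathcal G}_e$. The $\mathcal G_e$ are centered real Gaussian spaces, independent of each other and of the limits of $U,v$. The $\hat{\mathcal G}_{(l,\pm)}$ are circular complex Gaussian spaces, independent of each other and of the limit of $\lambda_\circ^l$.*

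*Proof.* We construct a list of polynomial vectors, called variables, starting with the initial Gaussian vectors. To each we associate an independent standard Gaussian variable, real on the neuron side and circular complex on the frequency side. Polynomials get the inner product $\mathbb E[P\bar Q]$ under this law. It is real, because the coefficients are real.

For each $e$ we maintain neuron variables $\zeta_{e,k}$, frequency variables $b_{e,k}$, and polynomials $P_{e,k},Q_{e,k}$ such that, for every $n$,
$$O_e\zeta_{e,k}=Q_{e,k},\qquad O_eP_{e,k}=b_{e,k}. \tag{9}$$
We also keep each of the families $\{\zeta_{e,k}\}\cup\{P_{e,k}\}$ and $\{Q_{e,k}\}\cup\{b_{e,k}\}$ orthonormal.

To process a neuron monomial for $e$, subtract its projection on the first family. If the remainder is a nonzero polynomial, normalize it to obtain a new $P_{e,k}$, and add the variable $b_{e,k}=O_eP_{e,k}$. Frequency monomials are processed symmetrically, using $O_e^*$. Orthonormality is preserved. Order these steps so that every monomial is eventually processed for every applicable $e$.

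We claim that the empirical moments of the variables converge to the Gaussian moments. Consider the Haar ensemble first, and argue by induction on the steps. Given the past, $O_e$ is uniform subject to the relations (9) found so far. Empirically, both families are asymptotically orthonormal, and the new input is asymptotically a unit vector orthogonal to its family. The new variable thus has the conditional law of
$$(1+o(1))F\gamma+\sum o(1)\cdot(\text{earlier polynomial vectors}),$$
where $\gamma$ is a fresh standard Gaussian vector and the $o(1)$ terms are scalars tending to zero in probability. For $O_e^*$, replace $F\gamma$ by $\gamma$. The conditional law of large numbers proves the claim in probability. Lemma 2 with $q=4$ upgrades this to $L^2$. Lemma 2 with $q=1,2$ then transfers it to the Fourier ensemble.

Let $H$ and $\hat H_l$ be the closures of the polynomials. The two families are orthonormal bases, so (9) defines $\mathbf O_e$. Let $\mathcal G_e$ and $\hat{\mathcal G}_e$ be the closed real spans of the $\zeta_{e,k}$ and of the $b_{e,k}$. Property 3 follows.

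Say that $y\rightsquigarrow Y$ if there are polynomials $P_k\to Y$ in $L^2$ with $\lim_k\limsup_n\|y-P_k\|_2=0$, where $P_k$ is evaluated on the finite vectors. Property 1 holds for polynomials, and extends by isometry.

For property 2, the moment bounds pass to the $Y_a$ by weak convergence. They allow us to replace $\psi$ by the bounded Lipschitz function $\psi\circ\chi_B$, with a uniformly small error. We may then replace the $y_a$ and $Y_a$ by polynomials. What remains is a bounded continuous function of finitely many variables. Approximate it by a polynomial in Gaussian $L^2$. On the frequency side the function commutes with conjugation, so the coefficients can be taken real. Since the empirical moments converge to Gaussian moments, the empirical error converges to the Gaussian error. □

*Proof of Proposition 2.* At finite width, the last two lines of (2) are the forward pass and backpropagation, with the updates of $U$ and $v$ summed. Only the first line needs proof.

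For dense blocks we use the master theorem of Yang (2020, Theorem E.15), also stated in Yang & Hu (2021, Section 7). It covers finite computations made of regular entrywise maps, empirical averages, and products with independent $N(0,\sigma^2/n)$ matrices or their transposes. It states that empirical averages converge to the expectations obtained by replacing each such product by
$$Z_i+\sigma^2\sum_{j\prec i}\mathbb E\Big[\frac{\partial y_i}{\partial Z_j}\Big]y_j .$$
The $Z_i$ are centered Gaussian with covariance $\sigma^2G$. They are independent across matrices and directions, and independent of the initial vectors. The learned part of the matrix adds $h\sum_jc_{ij}G_{ij^*}y_j$. This gives (3).

For DC blocks, Lemmas 1 and 3 show by induction that every computed vector has a limit. Each random $c_\alpha$ may be replaced by its limit, by the moment bounds. We identify the limits by a second induction, in the order of computation.

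Fix a block and a query $i$. Let $e$ denote its direction and $e'$ the opposite one. By (1),
$$\hat y_i=\mathbf O_ey_i,\qquad o_i=\mathbf O_{e'}^*(\lambda_i\hat y_i),$$
with $\lambda_i$ as in (5). We show that the remaining equations hold with $a_i\in\hat{\mathcal G}_e$ and $Z_i\in\mathcal G_{e'}$.

Among the Gaussian arguments of $y_i$, the $Z_j$ of this block with $j\prec i$ lie in $\mathcal G_e$. All the others are independent of $\mathcal G_e$. By Gaussian integration by parts, the projection of $y_i$ on $\mathcal G_e$ is $h\sum_jA_{ij}Z_j$. Therefore
$$a_i:=\mathbf O_e\Big(y_i-h\sum_{j\prec i}A_{ij}Z_j\Big)\in\hat{\mathcal G}_e, \tag{10}$$
and its covariance is (4). For $j\prec i$, the induction hypothesis gives $\mathbf O_eZ_j=\hat z_j$. So (10) is the first line of (5).

Similarly, complex Gaussian integration by parts shows that the projection of $\lambda_i\hat y_i$ on $\hat{\mathcal G}_{e'}$ is $h\sum_jR_{ij}a_j$, with the real coefficients (6). The remainder is mapped by $\mathbf O_{e'}^*$ into $\mathcal G_{e'}$. By (10) applied to $j$, we also have $\mathbf O_{e'}^*a_j-y_j\in\mathcal G_{e'}$. It follows that
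$$Z_i:=o_i-h\sum_{j\prec i}R_{ij}y_j\in\mathcal G_{e'} .$$
Finally $\mathbf O_{e'}Z_i=\hat z_i$, which gives the covariance in (6). □

### 6.2 Estimates that are uniform in the depth and the data

From now on we work with the scalar system (2), and $\|\cdot\|_p$ is the usual $L^p$ norm. For a set $S$ of examples, put $w(S)=\prod_{\beta\in S}w_\beta$.

Let $J$ be a set of examples of bounded size. For a regular function $X$ of $(U,v,Z)$, we write $X=\mathcal T_J(\delta)$ if, for all $q\ge0$ and $p\ge1$,
$$\Big\|\frac{\partial^qX}{\partial Z^{l_1}_{j_1}\cdots\partial Z^{l_q}_{j_q}}\Big\|_p\le C_{q,p}\,\delta\,h^q\,w(S\setminus J). \tag{11}$$
Here $S$ is the set of examples of $j_1,\dots,j_q$. Thus each derivative gains a factor $h$, and each example outside $J$ gains its batch weight. We write $\mathcal T_i$ when $J$ consists of the example of query $i$. Constants may also depend on $|J|$.

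**Lemma 4.**

(a) *$\mathcal T_J(\delta)\,\mathcal T_{J'}(\delta')=\mathcal T_{J\cup J'}(\delta\delta')$. A fixed regular function of $\mathcal T_J(1)$ variables is $\mathcal T_J(1)$.*

(b) *$\sum_\beta w_\beta\,\mathcal T_{J\cup\{\beta\}}(\delta)=\mathcal T_J(\delta)$. In particular, $\sum_j\mu_{ij}\mathcal T_j(\delta)=\mathcal T_i(\delta)$.*

(c) *If $X=\mathcal T_J(\delta)$, the derivative in (11) is $\mathcal T_{J\cup S}(\delta h^qw(S\setminus J))$. The sum of its $L^p$ norms over $j_1,\dots,j_q$ is at most $C_{q,p}\delta h^q$.*

(d) *Let $Y^m=\mathcal T_J(\delta)$ depend only on variables of bounded variance. For every set $B$ of blocks,*
$$\Big\|h\sum_{m\in B}Y^mZ^m_i\Big\|_p\le C_p\,\delta\Big(h^2\sum_{m\in B}K^m_{ii}\Big)^{1/2}. \tag{12}$$
*If also $K^m_{ii}\le C$ and the example of $i$ is in $J$, this sum is $\mathcal T_J(\delta)$.*

*Proof.* Part (a) follows from the product and chain rules, Hölder's inequality and $w_\beta\le1$.

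For (b), each $\beta\in S\setminus J$ contributes $w(S\setminus J)$, and there are at most $q$ of them. Each other $\beta$ contributes $w_\beta\,w(S\setminus J)$, and $\sum_\beta w_\beta=T+1$.

The first claim in (c) is immediate from (11). For the second, sum one index at a time. Boundedly many indices concern an example already present, and the others have total weight at most $2(T+1)$.

For (d), take $p$ even and expand the $p$-th power. Gaussian integration by parts writes $\mathbb E[Z_i^{m_1}\cdots Z_i^{m_p}\,Y^{m_1}\cdots Y^{m_p}]$ as a sum over partial pairings of the factors $Z_i^{m_a}$. A pair requires equal blocks and gives $K^m_{ii}$. An unpaired factor applies $\sum_jK^m_{ij}\,\partial/\partial Z^m_j$ to the product of the $Y$'s.

Put $V=h^2\sum_{m\in B}K^m_{ii}$. After summing over blocks, each pair contributes $V$. For the relevant $j$ we have $|K^m_{ij}|\le C(K^m_{ii})^{1/2}$. By (c), each unpaired factor therefore contributes at most
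$$Ch^2\sum_{m\in B}(K^m_{ii})^{1/2}\le CV^{1/2},$$
where we used $Lh^2=1$. This proves (12).

Now differentiate the sum $q$ times. The term where all derivatives fall on $Y^m$ is bounded by (c) and (12). At most $q$ other terms occur, each equal to $h$ times a derivative of order $q-1$ of some $Y^m$. They satisfy (11), because the omitted derivative concerns an example in $J$. □

The parameters *of a pass* are the $R^l_{ij}$ and $K^l_{ik}$ with $i$ in that pass and $k$ not later. For a forward pass we add the $c_\alpha$ of its examples. We call parameters *bounded* if they obey the bounds of Proposition 3. We write $m\lhd l$ if the pass visits block $m$ before block $l$.

For a query $i$ with example $\alpha$, the variable $x^l_\alpha$ (forward) or $g^l_\alpha$ (backward) has the form
$$X+h\sum_{m\lhd l}Y^mZ^m_i+h^2\sum_{m\lhd l}\sum_{j\prec i}Y^mR^m_{ij}\,y^m_j. \tag{13}$$
Here $X$, $Y^m$ and $y_j^m$ involve earlier passes only. Lemma 4 and induction on passes give two facts.

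- If the parameters of earlier passes are bounded, then $X,Y^m=\mathcal T_i(1)$ and $y^m_j=\mathcal T_j(1)$.
- If those of the current pass are also bounded, then (13) and $y^l_i$ are $\mathcal T_i(1)$. Consequently $G^l_{ii}\le C$ and $|A^l_{ij}|\le C\mu_{ij}$. In a forward pass, $|f_\alpha|\le C$ as well. These conclusions do not use the bound on the current $c_\alpha$.

For the polynomials (5) we use the same notation, with derivatives in the $a_j,\bar a_j$ and without the factor $h^q$. Parts (a) and (b) of Lemma 4 hold with the same proofs.

*Proof of Proposition 3.* Assume the bounds for earlier passes. Taking maxima over $i$ in the current pass and $j\prec i$, define
$$M_l=\max(K^l_{ii})^{1/2}+\max\frac{|R^l_{ij}|}{\mu_{ij}},\qquad N_l=\max(G^l_{ii})^{1/2}+\max\frac{|A^l_{ij}|}{\mu_{ij}}.$$

We first show that $M_l\le CN_l$. For the dense rule this follows from (3) and Cauchy–Schwarz. For the circulant rule, the earlier passes give $\hat y_j,\hat z_j=\mathcal T_j(1)$ and $\lambda_i-\lambda_{0,i}=\mathcal T_\emptyset(h)$. By (4), $\mathbb E|a_i|^2\le G_{ii}$. Hence, for $j\prec i$,
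$$\|\hat y_i\|_4\le CN_l,\qquad \Big\|\frac{\partial\hat y_i}{\partial a_j}\Big\|_2\le ChN_l\mu_{ij},\qquad\Big\|\frac{\partial\lambda_i}{\partial a_j}\Big\|_2\le Ch\mu_{ij}.$$
Equation (6) gives $|R_{ij}|\le CN_l\mu_{ij}$. Then (5) gives $K_{ii}^{1/2}=\|\hat z_i\|_2\le CN_l$.

Next apply (12) to the middle term of (13), and Lemma 4(a),(b) to the last term. Do the same after differentiating in $Z^l_j$, where $j\prec i$. This derivative does not act on $Z^m_i$, and it gains $h\mu_{ij}$ by Lemma 4(c). Since the activations are Lipschitz, we obtain
$$N_l\le C+C\Big(h^2\sum_{m\lhd l}M_m^2\Big)^{1/2}.$$
Thus $M_l^2\le C+\frac CL\sum_{m\lhd l}M_m^2$, and the discrete Gronwall inequality gives $M_l\le C$. In a forward pass we conclude that $|f_\alpha|\le C$, and so $|c_\alpha|\le Cw_\alpha$. This completes the induction. □

*Proof of Proposition 4.* Hold $A,R,c$ and the Gaussian law fixed, and expand (5) as polynomials in the explicit parameter $h$. Their degrees are bounded in terms of $T$. By Proposition 3 and Lemma 4(a),(b), every coefficient of $\hat y_i$, $\lambda_i$ and $\hat z_i$ is $\mathcal T_i(1)$.

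By induction in (5), the substitution $(h,\lambda_0)\mapsto(-h,-\lambda_0)$ fixes $\hat y_i$ and changes the signs of $\lambda_i$ and $\hat z_i$. The variable $\lambda_0$ is symmetric and independent of the $a_j$. Therefore $\mathbb E[\partial(\lambda_i\hat y_i)/\partial a_j]$ contains only odd powers of $h$, and $\mathbb E[\hat z_i\overline{\hat z_k}]$ contains only even powers.

The constant term of $\hat z_i$ is $\lambda_{0,i}a_i$. The coefficient of $h$ in $\lambda_i\hat y_i$ is
$$|\lambda_0|^2\sum_{j\prec i}A_{ij}a_j+\sum_{j\prec i}c_{ij}\,a_j\bar a_{j^*}a_i .$$
It follows that
$$K_{ik}=\sigma^2\mathbb E[a_i\bar a_k]+O(h^2),\qquad R_{ij}=\sigma^2A_{ij}+c_{ij}\mathbb E[a_i\bar a_{j^*}]+O(h^2\mu_{ij}).$$
Finally, $\mathbb E[a_i\bar a_k]=G_{ik}+O(h^2)$ by (4) and Proposition 3. □

*Proof of Theorem 1.* Convergence is Proposition 2. Let $\Theta_0$ and $\Theta_1$ be the dense and circulant solutions. Run (2) with $\Theta_s=(1-s)\Theta_0+s\Theta_1$, for $s\in[0,1]$. The covariances remain positive semidefinite and the parameters remain bounded, so the estimates following (13) hold uniformly in $s$.

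A dot denotes the derivative in $s$ at fixed $U,v,Z$. For a regular function $\Phi$, the Gaussian interpolation formula reads
$$\frac{d}{ds}\mathbb E\Phi=\mathbb E\dot\Phi+\frac12\sum_{m=1}^L\sum_{j,k}\dot K^m_{jk}\,\mathbb E\frac{\partial^2\Phi}{\partial Z^m_j\partial Z^m_k}. \tag{14}$$
We prove by induction on passes that
$$|\dot K^l_{ik}|\le Ch^2,\qquad|\dot R^l_{ij}|\le Ch^2\mu_{ij},\qquad|\dot c_\alpha|\le Ch^2w_\alpha, \tag{15}$$
and that $\dot x^l_\alpha,\dot u^l_\alpha,\dot g^l_\alpha$ are $\mathcal T_{\{\alpha\}}(h^2)$.

Taking maxima over the parameters of the current pass, put
$$\Delta_l=\max|\dot K^l_{ik}|+\max\frac{|\dot R^l_{ij}|}{\mu_{ij}},\qquad \delta_l=h^2+h^2\sum_{m\lhd l}\Delta_m .$$
Differentiate (13) in $s$. The terms containing $\dot X$, $\dot Y^m$ or $\dot y^m_j$ sum to $\mathcal T_i(h^2)$, by the induction hypothesis and Lemma 4. The terms containing $\dot R^m_{ij}$ sum to $\mathcal T_i(\delta_l)$. Hence the derivative of (13) is $\mathcal T_i(\delta_l)$, and so is $\dot y^l_i$.

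Apply (14) to $\Phi=y^l_iy^l_k$, with $k$ not later than $i$. The first term is $O(\delta_l)$. In each block, the norms of the second derivatives sum to $O(h^2)$, by Lemma 4(c). The function $\Phi$ depends on the current-pass variables of block $m$ only when $m\lhd l$. Covariances between earlier queries satisfy (15). The second term is therefore at most
$$Ch^2\Big(Lh^2+\sum_{m\lhd l}\Delta_m\Big)=C\delta_l .$$
The same argument applies to $\Phi=h^{-1}\partial y_i^l/\partial Z^l_j$, with an extra factor $\mu_{ij}$ from Lemma 4(c). Integrating over $s$, the two solutions differ by $O(\delta_l)$ in $G^l_{ik}$ and by $O(\delta_l\mu_{ij})$ in $A^l_{ij}$.

Now subtract (3) from the estimates of Proposition 4. The coefficients $c_{ij}$ belong to earlier passes and satisfy (15). We obtain
$$\Delta_l\le C\delta_l=\frac CL+\frac CL\sum_{m\lhd l}\Delta_m .$$
Gronwall's inequality gives $\Delta_l\le C/L$, and therefore $\delta_l\le C/L$.

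In a forward pass, (14) with $\Phi=v_\alpha u^{L+1}_\alpha$ now gives
$$|f^{\rm DC}_\alpha-f^{\rm dense}_\alpha|\le C/L .$$
Since $\ell'_\alpha$ is 1-Lipschitz, this also gives the bound on $\dot c_\alpha$. The induction is complete, and the first assertion is proved.

Finally, take $\Phi=\psi(x^{l_1}_{\alpha_1},\dots,x^{l_q}_{\alpha_q})$ and $J=\{\alpha_1,\dots,\alpha_q\}$. Then $\Phi=\mathcal T_J(1)$ and $\dot\Phi=\mathcal T_J(h^2)$. By (14) and (15), the two expectations differ by at most $C_\psi(h^2+Lh^4)=2C_\psi/L$. □
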